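# A direct proof of the stability conditions for predictivity

Claude

*Autonomous unpublished manuscript*

**A learning algorithm is useful only if its performance on past examples says something about future ones. Poggio, Rifkin, Mukherjee and Niyogi[1] traced this property to stability under the deletion of one given example. For bounded losses and symmetric algorithms, their stability conditions imply generalization. For empirical risk minimization (ERM) with a 'good' loss, stability holds exactly when the hypothesis space is uniform Glivenko–Cantelli (uGC). For regression with the square loss, the established proof of this equivalence rests on the combinatorial theory of scale-sensitive dimensions[2–4]. Here we prove both theorems from elementary inequalities, with no notion of dimension or shattering. The main step is to describe each hypothesis by a short list of outputs of the learning algorithm, and to count the lists. We take predictions to be bounded and give 'good' an explicit meaning, which includes the square loss when the labels are bounded and the predictions lie in their convex hull. Among continuous losses on compact sets, over an infinite input space, the condition admits every loss for which the equivalence is true.**

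Consider a system trained to predict a real number, say the concentration of a compound from its spectrum. Suppose that it minimizes the square error on its training set, and that removing an example rarely has much effect on the error at that example. This is a statement about the one function the system selects. The theorem of ref. 1 draws a conclusion about all the functions it could have selected: their sample means converge simultaneously to their expectations. The difficulty of the theorem lies in this passage from one function to all of them (see Box 1 for definitions).

The proofs for ref. 1 appear in ref. 2, which relates stability to consistency and takes the uGC equivalence from the classical theory. That theory has three stages. Lower bounds show that consistency, and separately the uGC property, force the fat-shattering dimension to be finite[3,4]. A real-valued extension of Sauer's lemma converts the dimension into a bound on covering numbers[3]. Symmetrization then gives uniform convergence[5,6].

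Recent work makes this route quantitatively sharp, but still passes through the dimension[7,8]. The stability theory of ref. 9 avoids dimensions, but concerns a setting in which uniform convergence need not follow from learnability. Villa, Rosasco and Poggio[10] asked whether the classical equivalence for regression extends beyond the square and absolute losses, and ref. 11 characterizes learnability for several families of distance-based losses. We replace the first two stages by one short lemma, which handles real-valued and vector-valued predictions and all good losses at once.

---

**Box 1**

**Setting and notation**

**Data and hypotheses.** The training set $S=(z_1,\dots,z_n)$ consists of independent examples $z_i=(x_i,y_i)$ drawn from a distribution $\mu$ on $X\times Y$. We write $S'$ for $S$ without $z_n$. An algorithm returns a function $f_S$ in a space $\mathcal H$ of functions from $X$ to a set $T$ of predictions. It is symmetric, meaning that it ignores the order of the examples. Measurability is assumed, as usual.

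**Loss.** The loss is $V(f,z)=\ell(f(x),y)$. It is bounded, and we scale it to lie in $[0,1]$. Wherever the uGC property of $\mathcal H$ is concerned, $T$ is a bounded subset of $\mathbb R^k$, scaled to lie in $[-1,1]^k$. For vectors, $|\cdot|$ is the maximum norm.

**Errors.** We set
$$I[f]=\int V(f,z)\,d\mu(z),\qquad I_S[f]=\frac1n\sum_{i=1}^nV(f,z_i),\qquad I^*=\inf_{f\in\mathcal H}I[f].$$

**Limits.** All limits, including the terms $o(1)$, are uniform in $\mu$. For bounded variables, convergence in probability is equivalent to convergence in mean, and we use the latter.

**Properties.** An algorithm *generalizes* if $\mathbb E|I[f_S]-I_S[f_S]|\to0$. It is (universally) *consistent* if $\mathbb E I[f_S]-I^*\to0$. A class $\mathcal G$ of functions is *uGC* if, for independent draws $z_i$ from a distribution on its domain,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n g(z_i)-\mathbb Eg\Big|\to0$$
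uniformly in that distribution.

**ERM.** An ERM algorithm satisfies $I_S[f_S]\le\inf_{f\in\mathcal H}I_S[f]+\alpha_n/n$ for a fixed non-negative sequence $\alpha_n\to0$. Exact minimization is the case $\alpha_n=0$. The tolerance allows for minima that are not attained.

---

An algorithm is $\mathrm{CV_{loo}}$ *stable* if
$$\beta_{\rm CV}=\mathbb E\,|V(f_{S'},z_n)-V(f_S,z_n)|\to0 .$$
By symmetry, the choice of the deleted index is immaterial.

As in refs 2 and 10, the supremum over indices written in ref. 1 is thus taken outside the probability. With the supremum inside, the equivalence for ERM would be false. The indicators of the intervals $[0,\theta]$ form a uGC class. Yet if $x$ is uniform on $[0,1]$, every label is 1, and ERM selects the least admissible $\theta$, then deleting the largest input changes the misclassification loss at that point from 0 to 1.

Ref. 1 does not define 'good', beyond offering the square loss as a well-behaved example. We call $\ell$ *good* if for every $\varepsilon>0$ there are $\delta\in(0,1]$ and a finite non-empty set $Y_0\subseteq Y$ such that the following hold for all $s,t\in T$.

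(a) If $|s-t|\le\delta$, then $|\ell(s,y)-\ell(t,y)|\le\varepsilon$ for all $y\in Y$.

(b) If some finite list $u_1,\dots,u_m\in T$ satisfies
$$\frac1m\sum_{j=1}^m\ell(u_j,y)\le\min\{\ell(s,y),\ell(t,y)\}+\delta\quad\text{for all }y\in Y_0,$$
then $|s-t|\le\varepsilon$.

Condition (a) is uniform continuity. Condition (b) says that one mixture of predictions cannot match two well-separated predictions on every label.

For the square loss with $T=Y=[0,1]$ and $\varepsilon\le1$, take $Y_0=\{0,1\}$ and $\delta=\varepsilon^2/4$. Then (a) is clear. Weighting the inequalities in (b) for $y=1$ and $y=0$ by $s$ and $1-s$ gives $\frac1m\sum_j(u_j-s)^2\le\delta$. The mean of the $u_j$ is therefore within $\varepsilon/2$ of $s$, and likewise of $t$. Box 3 gives further examples and shows that the definition cannot be relaxed for continuous losses on compact sets.

**Theorem A.** *Let the loss be bounded and good, and let the predictions be bounded. For every symmetric ERM algorithm, each of the following implies the others: (1) the algorithm is $\mathrm{CV_{loo}}$ stable; (2) it generalizes and is consistent; (3) $\mathcal H$ is uGC. The equivalence of (1) and (2) holds for every bounded loss.*

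Call a class of functions *small* if for every $\varepsilon>0$ there are numbers $K_N=e^{o(N)}$ with the following property. Given any set $A$ of at most $N$ points, the class can be split into at most $K_N$ groups, so that two functions in the same group differ by at most $\varepsilon$ everywhere on $A$. The core of the proof is the next lemma.

**Lemma 1.** *If the loss satisfies (b) and some algorithm is consistent, then $\mathcal H$ is small.*

*Proof.* Given $\varepsilon$, take $\delta$ and $Y_0$ from (b), and put $\lambda=\delta/3$. Fix $n$ such that $\mathbb EI[f_S]\le I^*+\lambda$ for all $\mu$. Given $A$, let
$$W=A\times Y_0,\qquad w=N|Y_0|,\qquad F=\{f_S:S\in W^n\}.$$
Then $|F|\le w^n$. For every distribution on $W$, some $f\in F$ has $I[f]\le I^*+\lambda$, because some training set does at least as well as the average.

Fix $g\in\mathcal H$. We choose $f_1,f_2,\dots\in F$ in turn, writing
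$$r_j(z)=V(f_j,z)-V(g,z),\qquad p_j(z)=e^{\lambda(r_1(z)+\dots+r_j(z))},\qquad p_0(z)=1 .$$
Choose $f_j$ as above for the distribution on $W$ proportional to $p_{j-1}$. Under that distribution $r_j$ has mean at most $\lambda$, since $I[g]\ge I^*$. As $|r_j|\le1$, we have $e^{\lambda r_j}\le1+\lambda r_j+\lambda^2$, and so
$$\sum_{z\in W}p_j(z)\le(1+2\lambda^2)\sum_{z\in W}p_{j-1}(z).$$
Stop at $m=1+\lfloor\lambda^{-2}\log w\rfloor$. Then $p_m(z)\le we^{2\lambda^2m}\le e^{3\lambda^2m}$ for every $z\in W$. Taking logarithms,
$$\frac1m\sum_{j=1}^mV(f_j,z)\le V(g,z)+\delta\quad\text{for all }z\in W .$$

Group the hypotheses $g$ by their lists $(f_1,\dots,f_m)$. If $g$ and $g'$ share a list and $x\in A$, then (b), applied with $u_j=f_j(x)$, gives $|g(x)-g'(x)|\le\varepsilon$. Since $n$ does not depend on $A$ or $N$, the number of lists is at most $w^{nm}=e^{O(\log^2N)}$. ∎

Smallness is equivalent to the uGC property. This is a theorem of Dudley, Giné and Zinn[6], and Box 2 proves it in full. One direction is the usual symmetrization. The other is a second application of Lemma 1.

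---

**Box 2**

**Small classes and uniform convergence**

**Lemma 2.** *A small class of functions with values in $[-1,1]^k$ is uGC.*

*Proof.* We may treat each coordinate separately, so let $k=1$. Let $z_1',\dots,z_N'$ be an independent copy of the sample, and let $\sigma_i$ be independent fair signs. By Jensen's inequality and the exchangeability of $z_i$ and $z_i'$,
$$\mathbb E\sup_g\Big|\sum_i\big(g(z_i)-\mathbb Eg\big)\Big|\le\mathbb E\sup_g\Big|\sum_i\sigma_i\big(g(z_i)-g(z_i')\big)\Big|\le2\,\mathbb E\sup_g\Big|\sum_i\sigma_ig(z_i)\Big| .$$
Fix the sample and pick one function from each of its groups. The last supremum is at most $N\varepsilon+M$, where $M$ is the maximum over these representatives. Jensen's inequality and $\cosh a\le e^{a^2/2}$ give
$$e^{\theta\,\mathbb E_\sigma M}\le\mathbb E_\sigma e^{\theta M}\le2K_Ne^{N\theta^2/2}\qquad(\theta>0).$$
The best $\theta$ yields $\mathbb E_\sigma M\le\sqrt{2N\log(2K_N)}=o(N)$. The expected uniform deviation of the sample means is thus at most $2\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎

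**Lemma 3.** *If $\mathcal H$ is uGC, it is small.*

*Proof.* Smallness does not involve the loss, so we are free to choose one. Take as labels the $2k$ signed coordinate vectors, with the loss $(1+\langle t,y\rangle)/2$. This loss satisfies (b), because adding the inequalities for $y$ and $-y$ gives $|\langle s-t,y\rangle|\le4\delta$.

Fix $x_0\in X$. For an example $(x,y)$ and a label $e$, let $x^e=x$ if $y=e$, and $x^e=x_0$ otherwise. The labels sum to zero, so
$$\langle f(x),y\rangle=\langle f(x_0),y\rangle+\sum_e\langle f(x^e),e\rangle .$$
The sample mean of each term on the right converges to its expectation, uniformly in $f$ and $\mu$. For the first term this is Chebyshev's inequality for the mean of $y$. For the others it is the uGC property, applied to the distribution of $x^e$.

Hence $U=\sup_f|I[f]-I_S[f]|$ tends to zero in mean. Any ERM algorithm for this loss has $I[f_S]-I^*\le2U+\alpha_n/n$. It is therefore consistent, and Lemma 1 applies. ∎

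---

*Proof of Theorem A.* That (2) implies (3) is Lemma 1 followed by Lemma 2.

Suppose that (3) holds. Then $\mathcal H$ is small by Lemma 3. By (a), the class $\{V(f,\cdot):f\in\mathcal H\}$ is also small. By Lemma 2, $U=\sup_f|I[f]-I_S[f]|$ tends to zero in mean. Since $|I[f_S]-I_S[f_S]|\le U$ and $I[f_S]-I^*\le2U+\alpha_n/n$, we obtain (2).

To compare (1) and (2) we use an observation from ref. 2: deleting an example cannot appreciably improve the fit at that example. Indeed,
$$V(f_{S'},z_n)-V(f_S,z_n)=n\big(I_S[f_{S'}]-I_S[f_S]\big)+(n-1)\big(I_{S'}[f_S]-I_{S'}[f_{S'}]\big)\ge-\alpha_n-\alpha_{n-1}.$$
The absolute value in $\beta_{\rm CV}$ can thus be removed at a cost $o(1)$. By independence and symmetry,
$$\beta_{\rm CV}=\mathbb E\big(I[f_{S'}]-I^*\big)+\mathbb E\big(I^*-I_S[f_S]\big)+o(1).$$

The first bracket is non-negative. For the second, every $g\in\mathcal H$ satisfies $I_S[f_S]\le I_S[g]+\alpha_n/n$ and $\mathbb E|I_S[g]-I[g]|\le n^{-1/2}$. Letting $I[g]$ approach $I^*$ shows that its negative part has mean at most $n^{-1/2}+\alpha_n/n$. Therefore
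$$\beta_{\rm CV}=\mathbb E\big|I[f_{S'}]-I^*\big|+\mathbb E\big|I_S[f_S]-I^*\big|+o(1).$$
So (1) holds exactly when the expected and empirical errors both tend to $I^*$, which is statement (2). ∎

For algorithms other than ERM, ref. 1 also asks that the expected and empirical errors be stable. Put
$$\beta_{\rm E}=\mathbb E\big|I[f_S]-I[f_{S'}]\big|,\qquad\beta_{\rm EE}=\mathbb E\big|I_S[f_S]-I_{S'}[f_{S'}]\big| .$$
An algorithm is $\mathrm{CVEEE_{loo}}$ *stable* if $\beta_{\rm CV}$, $\beta_{\rm E}$ and $\beta_{\rm EE}$ all tend to zero.

**Theorem B.** *For every symmetric algorithm, every loss with values in $[0,1]$, every $\mu$ and every $n\ge2$,*
$$\mathbb E\big(I[f_S]-I_S[f_S]\big)^2\le\beta_{\rm CV}+2\beta_{\rm E}+\beta_{\rm EE}.$$
*In particular, with a bounded loss, every symmetric $\mathrm{CVEEE_{loo}}$ stable algorithm generalizes.*

*Proof.* Let
$$D=I[f_S]-I_S[f_S],\qquad d=I[f_S]-V(f_S,z_n),$$
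$$D'=I[f_{S'}]-I_{S'}[f_{S'}],\qquad d'=I[f_{S'}]-V(f_{S'},z_n).$$
All four lie in $[-1,1]$. The variable $D$ is symmetric in the examples and is the average of $I[f_S]-V(f_S,z_i)$ over $i$, so $\mathbb ED^2=\mathbb E[Dd]$. Given $S'$, the variable $D'$ is fixed and $d'$ has mean zero, so $\mathbb E[D'd']=0$. Hence
$$\mathbb ED^2=\mathbb E[Dd-D'd']\le\mathbb E|D-D'|+\mathbb E|d-d'|\le(\beta_{\rm E}+\beta_{\rm EE})+(\beta_{\rm E}+\beta_{\rm CV}).\qquad∎$$

For ERM, statement (2) of Theorem A makes both errors converge to $I^*$, so $\beta_{\rm E}$ and $\beta_{\rm EE}$ tend to zero. Thus $\mathrm{CVEEE_{loo}}$ stability is a fourth equivalent condition. This completes the proof of the results of ref. 1. Box 3 is not used in that proof, and only establishes its scope.

---

**Box 3**

**Which losses are good**

**Proposition.** *Let $T$ and $Y$ be compact subsets of euclidean spaces, let $\ell$ be continuous, and let $X$ be infinite. The following are equivalent.*

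*(i) The loss is good.*

*(ii) Statements (1)–(3) of Theorem A are equivalent for every space of functions from $X$ to $T$ and every ERM algorithm on it.*

*(iii) There are no distinct $s,t\in T$ and probability measure $\pi$ on $T$ such that*
$$\int\ell(u,y)\,d\pi(u)\le\min\{\ell(s,y),\ell(t,y)\}\quad\text{for all }y\in Y.\tag{$*$}$$

*Proof.* Theorem A shows that (i) implies (ii).

To see that (ii) implies (iii), we adapt Vapnik's example of trivial consistency[12]. Suppose that $(*)$ holds with $s\ne t$. Let $\mathcal H$ consist of the constants and all measurable functions with values in $\{s,t\}$. By $(*)$ and compactness, under any distribution, including an empirical one, some constant minimizes the error over $\mathcal H$. Let ERM return the lexicographically first such constant. The losses of the constants form a small class, by compactness and uniform continuity, so Lemma 2 gives (2).

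However, (3) fails. Draw $n$ inputs uniformly from a set of $2n$ points. The function equal to $s$ on the sample and to $t$ elsewhere has a sample mean at distance at least $|s-t|/2$ from its expectation.

Finally, assume (iii). Condition (a) follows from compactness. Let $y_1,y_2,\dots$ be dense in $Y$, and suppose that for some $\varepsilon$ condition (b) fails for every choice of $\delta$ and $Y_0$. Taking $\delta=1/j$ and $Y_0=\{y_1,\dots,y_j\}$, we obtain points with $|s_j-t_j|>\varepsilon$ and a list whose uniform distribution we call $\pi_j$. Along a subsequence, $s_j$ and $t_j$ converge and $\pi_j$ converges weakly. The limits satisfy $(*)$ at each $y_i$, hence on all of $Y$, which contradicts (iii). ∎

**Examples.** Condition (iii) holds if each $t\in T$ is the unique minimizer of the mean loss under some distribution of labels. Integrating $(*)$ against that distribution forces $\pi$ to be the point mass at $t$, and in the same way the point mass at $s$. This covers:

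- the square loss, whenever $T$ lies in the convex hull of $Y$;
- every continuous non-negative loss that vanishes exactly when $t=y$, whenever $T\subseteq Y$, including all positive powers of a norm and the misclassification loss on a finite label set.

Goodness passes to subsets of $T$, so the prediction set in these examples need not be closed. The hinge loss with $T=[-1,1]$ and $Y=\{-1,1\}$ is also good, as it is the loss of Lemma 3 after rescaling and exchanging the labels.

Even the square loss needs some relation between predictions and labels. If $Y=[0,\frac14]$ and $T=\{\frac12,1\}$, the point mass at $\frac12$ satisfies $(*)$, and the equivalence fails.

---

Several ingredients of the argument have a history. Bounding the size of a class by counting the outputs of a learner is an idea of Benedek and Itai[13], developed in ref. 14. The weights in Lemma 1 are the multiplicative weights of Freund and Schapire[15]. The closest precedents for that lemma are the conversions of learners into sample compression schemes by boosting, for classification[16] and for real-valued functions[17]. Covers have also been built from compression schemes and learning rules for partial binary classes of finite dimension[8,18]. The equivalence of (1) and (2) and the proof of Theorem B condense the reasoning of ref. 2, and second-moment estimates of the latter kind go back to refs 19 and 20.

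What is added here is condition (b), under which a list that matches a hypothesis in loss also determines its values. With it, one lemma proves both directions of the uGC equivalence, starting from consistency alone. For the misclassification and absolute losses, short arguments with random labels were already available. The saving is for the square loss and other nonlinear losses, where both the lower-bound constructions and the real-valued Sauer lemma disappear.

The estimates above are explicit at finite sample sizes, although they do not give the optimal scales and rates of refs 7 and 8. They do show why a property of the algorithm constrains the whole hypothesis space. On a finite set of examples, a consistent algorithm with a fixed sample size has only polynomially many outputs. When the loss is good, logarithmically many of these identify any hypothesis to a given accuracy, so there are too few distinguishable hypotheses for any of them to overfit.

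---

1. Poggio, T., Rifkin, R., Mukherjee, S. & Niyogi, P. General conditions for predictivity in learning theory. *Nature* **428,** 419–422 (2004).
2. Mukherjee, S., Niyogi, P., Poggio, T. & Rifkin, R. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Adv. Comput. Math.* **25,** 161–193 (2006); earlier version, CBCL Paper 223 (MIT, 2002, revised 2004).
3. Alon, N., Ben-David, S., Cesa-Bianchi, N. & Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44,** 615–631 (1997).
4. Bartlett, P. L., Long, P. M. & Williamson, R. C. Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.* **52,** 434–452 (1996).
5. Vapnik, V. N. & Chervonenkis, A. Y. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16,** 264–280 (1971).
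6. Dudley, R. M., Giné, E. & Zinn, J. Uniform and universal Glivenko–Cantelli classes. *J. Theor. Probab.* **4,** 485–510 (1991).
7. Aiyer, S., Mansour, Y., Moran, S., Shao, H. & Waknine, T. Scale-sensitive shattering: learnability and evaluability at optimal scale. Preprint, arXiv:2605.13684 (2026).
8. Alon, N., Hanneke, S., Moran, S. & Waknine, T. Uniform convergence at optimal rate and scale. Preprint, arXiv:2610.24336 (2026).
9. Shalev-Shwartz, S., Shamir, O., Srebro, N. & Sridharan, K. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11,** 2635–2670 (2010).
10. Villa, S., Rosasco, L. & Poggio, T. On learnability, complexity and stability. arXiv:1303.5976 (2013).
11. Raman, V., Subedi, U. & Tewari, A. A characterization of multioutput learnability. arXiv:2301.02729 (2023).
12. Vapnik, V. N. *The Nature of Statistical Learning Theory* (Springer, New York, 1995).
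13. Benedek, G. M. & Itai, A. Learnability with respect to fixed distributions. *Theor. Comput. Sci.* **86,** 377–389 (1991).
14. Hopkins, M., Kane, D. M., Lovett, S. & Mahajan, G. Realizable learning is all you need. arXiv:2111.04746 (2021).
15. Freund, Y. & Schapire, R. E. Adaptive game playing using multiplicative weights. *Games Econ. Behav.* **29,** 79–103 (1999).
16. David, O., Moran, S. & Yehudayoff, A. On statistical learning via the lens of compression. arXiv:1610.03592 (2016).
17. Hanneke, S., Kontorovich, A. & Sadigurschi, M. Sample compression for real-valued learners. arXiv:1805.08254 (2018).
18. Alon, N., Hanneke, S., Holzman, R. & Moran, S. A theory of PAC learnability of partial concept classes. In *Proc. 62nd IEEE Symp. on Foundations of Computer Science* (2021).
19. Devroye, L. & Wagner, T. Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* **25,** 601–604 (1979).
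20. Bousquet, O. & Elisseeff, A. Stability and generalization. *J. Mach. Learn. Res.* **2,** 499–526 (2002).
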